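# Ladder: A Scheduler that Takes Parallel Coordinate Descent Beyond the Spectral Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

How much parallelism can a scheduler extract from coordinate descent, if it may choose which coordinates are updated but may not change the update? For $d$ features whose correlation matrix has spectral radius $\rho$, random scheduling gives linear speedup on about $d/\rho$ workers. Dependency-aware schedulers were proposed to lift this limit. We show that checking dependencies within independently drawn rounds does not lift it, but that a different kind of schedule does. Our scheduler fixes one priority order and updates prefixes of it in a ternary pattern, with a constant step size and no momentum. On every least-squares problem it gives linear speedup on up to $d/\rho^{0.614}$ workers. If the schedule may also prescribe stale reads, the range grows to $d/\rho^{1/2+\epsilon}$, and no scheduler can improve the exponent $1/2$. At the price of a factor $\log d$, the priority order can be random, so that no feature correlation is ever computed.

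## 1 Introduction

Model-parallel machine learning gives different parameters to different workers and updates them at the same time. Simultaneous updates to correlated parameters overshoot. Bradley et al. [2] quantified this for Shotgun, which updates $P$ random coordinates per round. Its speedup is linear until $P$ is about $d/\rho$, and beyond that it can diverge. Since $\rho$ can be of order $d$, a very large model may admit almost no parallelism.

Earlier work offers several partial remedies. Shrinking the step restores convergence but not the speedup [3]. Accelerated mini-batch coordinate methods improve the dependence on conditioning, but their guarantees also stop scaling linearly at $P\approx d/\rho$ [7, 8]. Conflict-free execution [6] needs sparse data. The most direct remedy is to choose the coordinates with more care, by clustering features [4] or by testing their correlations at run time [5]. This is the central idea of the Petuum scheduler of Xing et al. [1], whose Theorem 2 replaces $\rho$ by the spectral radius of a thresholded correlation matrix, under an assumption on the sampling distribution. To our knowledge, no schedule for the plain update has been shown to give linear speedup polynomially beyond $d/\rho$ on all data.

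In this paper we give such a schedule for least squares, which we call *Ladder*. Our results are as follows.

1. **Scheduling alone passes the limit.** One cycle of Ladder has the convergence guarantee of a serial pass, up to a constant factor. It uses $O(d)$ coordinate updates and $O(\rho^{0.614})$ rounds, where Shotgun needs order $\rho$ rounds (Theorem 1). Every least-squares problem therefore admits linear speedup on $d^{0.38}$ workers, however correlated its features are.
2. **Scheduling with staleness reaches the optimal exponent.** If the schedule also says which earlier model each round reads, $O(\rho^{1/2+\epsilon})$ rounds suffice (Theorem 2). Every scheduler needs $\Omega(\sqrt\rho)$ rounds, even one that knows the solution (Theorem 5).
3. **Dependency checking is not the source of the gain.** On every dataset, a scheduler whose rounds are i.i.d. is matched by importance-sampled Shotgun (Theorem 3). Varying the size of fresh random batches does not remove the limit either (Theorem 4).

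Ladder has several antecedents. Long steps stabilized by short ones go back to Young [11], and underlie fractal and silver step-size schedules [12, 13]. Those schedules rescale a single gradient. Here each round acts through a different matrix, and these matrices do not commute. Our main tool, Lemma 1, is an acceleration inequality for non-commuting steps. The recursion resembles algebraic multilevel iteration [14], and the nested samples resemble those of Cohen et al. [15]. Theorem 2 uses the heavy-ball recursion [21], together with the observation of Mitliagkas et al. [16] that staleness can act as momentum.

Our subject is the power of the schedule, with the update held fixed. Other updates can do better. For example, mini-batch Katyusha [9] applied to the dual of ridge regression scales linearly up to $d/\sqrt\rho$ workers, and is also accelerated in the conditioning. See [10] for recent results on mini-batch momentum.

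## 2 Preliminaries: On Schedules and Their Cost

### 2.1 Model-Parallel Updates

We minimize $f(w)=\frac12\|y-Xw\|^2$, where $X$ has $d\ge2$ unit columns $x_1,\dots,x_d$. Fix a minimizer $w^\star$ and write $\mathcal E(w)=f(w)-f(w^\star)$. Let
$$C_S=\sum_{j\in S}x_jx_j^\top,\qquad C=XX^\top,\qquad \rho=\|C\|\in[1,d].$$
Let $\mu\in(0,1]$ be a lower bound on the nonzero eigenvalues of $C$. Serial randomized coordinate descent reduces $\mathcal E$ by a factor $\varepsilon$ in $O(d\mu^{-1}\log(1/\varepsilon))$ updates [18]. Speedups are measured against this bound.

**Scheduled coordinate descent:** A step $\eta\in(0,1]$ is fixed in advance. In round $t$ the scheduler names a set $S$ and a staleness $s\ge0$, and the workers perform
$$w_j^{(t+1)}=w_j^{(t)}-\eta\,\nabla_jf(w^{(t-s)}),\qquad j\in S.\tag{1}$$
With $s=0$ this is the model-parallel update of [1, §5.2], with curvature bound $1/\eta$. We take $s=0$ unless stated otherwise. Positive $s$ corresponds to the stale reads of a parameter server [17], except that here the scheduler chooses the staleness.

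As in [1], a worker may receive several coordinates in a round, so a round takes time $\lceil|S|/P\rceil$. A schedule with $R$ rounds and $U$ updates takes time at most $R+U/P$.

### 2.2 Sweeps

Put $z=X(w-w^\star)$, so that $\mathcal E=\frac12\|z\|^2$. A round with $s=0$ maps $z$ to $(I-\eta C_S)z$. We call a finite schedule an **$\eta$-sweep** if it maps $z$ to $Yz$ for a symmetric matrix $Y$ with
$$0\preceq Y\preceq(I+\eta C)^{-1}.\tag{2}$$
The right side is an exact proximal-point step on all coordinates. After $N$ repetitions of an $\eta$-sweep,
$$\mathcal E(w)\le\min\Big\{(1+\eta\mu)^{-2N}\mathcal E(w^{(0)}),\ \frac{\|w^{(0)}-w^\star\|^2}{4\eta N}\Big\}.\tag{3}$$
The first bound holds because $Y$ preserves the column span of $X$. For the second, (2) gives $\eta Y^{1/2}CY^{1/2}\preceq I-Y$, and hence $\eta Y^NXX^\top Y^N\preceq Y^{2N-1}(I-Y)\preceq I/(2N)$.

It therefore suffices to build a sweep with $O(d)$ updates and few rounds.

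## 3 Ladder: A Scheduler for Correlated Features

### 3.1 Scheduler Design

Ladder uses a chain $S_0\subseteq S_1\subseteq\dots\subseteq S_K=\{1,\dots,d\}$ of prefixes of one priority order. Their sizes grow by a ratio of about $b_0\in(3,6)$, and $K=\lceil\log_{b_0}\rho\rceil$. The smallest prefix is about the size of a safe Shotgun batch.

A cycle has rounds $t=1,\dots,3^{K+1}-1$. Round $t$ updates $S_k$, where $3^k$ is the largest power of three dividing $t$. The sequence of levels begins
$$0,0,1,\ 0,0,1,\ 0,0,2,\ 0,0,1,\ 0,0,1,\ 0,0,2,\ \dots$$
Each level is used a third as often as the one below it, but is nearly six times as large. Thus most rounds are small, while most updates occur in large rounds.

The large rounds are far beyond the Shotgun limit, and can increase the objective. The smaller rounds on either side damp the directions in which they overshoot. Our guarantees apply at the ends of cycles.

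### 3.2 Programming Interface

With random priorities, Ladder takes the following form in the interface of [1].

```
// Priorities u[1..d] are drawn once, uniformly from [0,1]
schedule(t) {        // t = 1, ..., 3^(K+1) - 1, then repeat
  k = number of times 3 divides t
  return S = { j : u[j] <= b0^(k-K) }
}
push(p, S) {
  for j in worker p's share of S
    change[j] = -eta * partial(f, j, w)
}
pull() { add all changes to w }
```

## 4 Ladder Parallel Algorithms

We describe three further uses of the schedule. They rest on Theorem 1 of §5, and Appendix F proves the two corollaries.

### 4.1 Data-Parallel Linear Systems

Consider a consistent system $a_i^\top\theta=y_i$ with unit rows. Suppose each round adds up the gradient steps of the scheduled samples, at learning rate $\eta$. Then $\theta-\theta^\star$ is multiplied by $I-\eta\sum_{i\in S}a_ia_i^\top$. This is the recursion of §2.2, so the sweeps of Theorems 1 and 2 also apply with samples in place of features.

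### 4.2 Model-Parallel Lasso

For $f(w)+\lambda\|w\|_1$, each update (1) is followed by soft-thresholding at $\eta\lambda$.

**Corollary 1 (Local rate for the Lasso).** *Let $w^\star$ be a Lasso solution with support $J$. Suppose that $X_J^\top X_J\succeq\mu_JI\succ0$, and that $|\nabla_jf(w^\star)|<\lambda$ for $j\notin J$. Run Ladder with random priorities as in Theorem 1. With probability at least $1-1/d$, the following holds from every start in some neighborhood of $w^\star$: each cycle after the first divides $\|X(w-w^\star)\|$ by at least $1+\eta\mu_J$.*

### 4.3 Other Algorithms

If the step size may vary, the ladder can be continued above the full set.

**Corollary 2 (Acceleration without momentum).** *For each $\alpha\in(\log_63,1)$, some sequence of sets and step sizes reduces $\mathcal E$ by a factor $\varepsilon$, from every start, in $O(d\mu^{-\alpha}\log(1/\varepsilon))$ updates and $O((\rho/\mu)^\alpha\log(1/\varepsilon))$ rounds. It uses no staleness and no iterate other than $w$.*

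## 5 Principles and Theory

Constants in the upper bounds depend only on the exponent $\alpha$. Proofs not given here are in the appendix.

### 5.1 Non-uniform update frequencies

Let $A_k=\eta C_{S_k}$. The first $3^k-1$ rounds of a cycle multiply $z$ by $Y_k$, and their step matrices sum to $T_k$, where $Y_0=I$, $T_0=0$, and
$$Y_{k+1}=Y_k(I-A_k)Y_k(I-A_k)Y_k,\qquad T_{k+1}=3T_k+2A_k.\tag{4}$$

**Lemma 1 (Ternary inequality).** *Let $A_0,\dots,A_K$ be any positive semidefinite matrices with $A_0\preceq I$. Suppose that for each $k<K$ there is a $\delta\in[0,1]$ with*
$$A_{k+1}-A_k\preceq3(1-\delta)(T_k+A_k)+\delta I.\tag{5}$$
*Then $0\preceq Y_{K+1}\preceq(I+T_{K+1})^{-1}$.*

**Proof:** Define $R_0=I$, $W_k=R_k^\top(I-A_k)R_k$ and $R_{k+1}=R_kW_k$. By (4), $Y_k=R_kR_k^\top$. We prove by induction that
$$\text{(i)}\ \ R_k^\top(I+T_k)R_k\preceq I\quad(k\le K+1),\qquad\text{(ii)}\ \ W_k\succeq-\tfrac14I\quad(k\le K).$$
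Both hold for $k=0$. Assume both for $k$, and write $W=W_k$.

Since $I+T_{k+1}=3(I+T_k)-2(I-A_k)$,
$$R_{k+1}^\top(I+T_{k+1})R_{k+1}\preceq W(3I-2W)W\preceq I.$$
The last step uses $1-3u^2+2u^3=(1-u)^2(1+2u)\ge0$ for $u\ge-\frac12$. This proves (i) for $k+1$.

Next, (i) for $k$ gives $R_k^\top R_k\preceq I$ and $R_k^\top(T_k+A_k)R_k\preceq I-W$. By (5),
$$W_{k+1}=W\big[W-R_k^\top(A_{k+1}-A_k)R_k\big]W\succeq(1-\delta)(4W^3-3W^2)+\delta(W^3-W^2).$$
For $u\ge-\frac14$ we have $4u^3-3u^2+\frac14=\frac14(4u+1)(2u-1)^2\ge0$, and also $u^3-u^2\ge-\frac4{27}$. This proves (ii) for $k+1$.

Finally, (i) says $\|(I+T_{K+1})^{1/2}R_{K+1}\|\le1$, which gives the claim. $\square$

A conventional dependency check asks that each round be stable by itself, that is, $A_k\preceq2I$. Condition (5) lets a round be large in any direction that the earlier rounds have already worked on. The allowance can grow by nearly a factor of six each time the number of rounds triples.

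**Theorem 1 (Ladder convergence).** *For each $\alpha\in(\log_63,1)$, where $\log_63=0.6131\ldots$, there is a $c>0$ with the following property. For every $X$, there is a chain for which the Ladder cycle with step $\eta=c$ is an $\eta$-sweep with at most $9\rho^\alpha$ rounds and $O(d)$ updates. Hence $P$ workers reduce $\mathcal E$ by a factor $\varepsilon$ in time*
$$O\Big(\Big(\frac dP+\rho^\alpha\Big)\frac1\mu\log\frac1\varepsilon\Big),$$
*and a cycle that ends at time $t$ has*
$$\mathcal E(w)=O\Big(\Big(\frac dP+\rho^\alpha\Big)\frac{\|w^{(0)}-w^\star\|^2}{t}\Big).$$
*With random priorities and $\eta=c/\log d$, the same holds with probability at least $1-1/d$, with an extra factor $\log d$ in the two displayed bounds.*

The second bound is the $d/(Pt)$ rate of Theorem 2 of [1], now valid for all $P\le d/\rho^\alpha$.

### 5.2 Scheduled staleness

Staleness is usually treated as an error to be tolerated. If the scheduler controls it, the range of linear speedup grows further.

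**Theorem 2 (Ladder with stale reads).** *For each $\alpha\in(\frac12,1)$ there is a $c>0$ such that every $X$ has an $\eta$-sweep of rounds of the form (1), with $\eta=c$, that uses $O(\rho^\alpha)$ rounds and $O(d)$ updates. No round reads a model from before the current sweep. With random priorities and $\eta=c/\log d$, the same holds with probability at least $1-1/d$. The displayed bounds of Theorem 1 follow for this $\alpha$.*

This schedule also updates only prefixes of one priority order. It revisits earlier snapshots with geometrically decreasing multiplicities, which reproduces momentum at each level.

### 5.3 Dependency structures

The scheduler $S_{RRP}$ of [1] proposes random features and keeps a weakly correlated subset. Its rounds are i.i.d., as are random draws from a fixed clustering or coloring of the features.

**Theorem 3 (I.i.d. schedulers are matched by Shotgun).** *Let the sets be i.i.d. across rounds, with $\Pr(j\in S)=p_j$, and suppose that $\mathbb E\,\mathcal E(w^{(t)})\to0$ from every start. Put $H=\eta\sum_jp_jx_jx_j^\top$, and let $\gamma$ be its least eigenvalue on the column span of $X$. Then $\|H\|<2$, and:*

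*(a) From some start, $\mathbb E\,\mathcal E(w^{(t)})\ge(1-\gamma)^{2t}\mathcal E(w^{(0)})$.*

*(b) Shotgun with step $1$, selecting each $j$ independently with probability $\eta p_j/4$, has $\mathbb E\,\mathcal E(w^{(t)})\le(1-\gamma/8)^t\mathcal E(w^{(0)})$ from every start.*

*(c) If $X^\top X=\frac12(I+\mathbf 1\mathbf 1^\top)$, so that $\mu=\frac12$ and $\rho=\frac{d+1}2$, then $\gamma<4/\rho$.*

Up to constant factors, only the marginal frequencies matter. With equal marginals, $\|H\|<2$ says that the mean batch size is below $2d/(\eta\rho)$, for the *unthresholded* $\rho$. The sampling assumption behind Theorem 2 of [1] therefore cannot carry that theorem past the Shotgun limit.

Ladder both varies its batch size and reuses the same high-priority coordinates. Varying the size is not enough.

**Theorem 4 (Fresh batches do not help).** *Take the instance of Theorem 3(c), with $\eta^2\rho>256$. In round $t$, select each coordinate independently with probability $p_t$. There is a start such that, for every sequence $(p_t)$,*
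$$\mathbb E\,\mathcal E(w^{(t)})\ge\frac12\Big(1-\frac{256}{\eta^2\rho}\Big)^t\mathcal E(w^{(0)}).$$

The last result covers all schedulers, including those that inspect the data and the model.

**Theorem 5 (Limit of all scheduling).** *For each integer $m\ge2$ and each $d\ge2m^{3/2}$, there is an instance with $\mu=\frac12$ and $\rho\le m+\frac12$ with the following property. Starting from $w^{(0)}=0$, any $\sqrt m/6$ or fewer rounds leave $\mathcal E(w)\ge\mathcal E(0)/250$, whatever the sets, stalenesses and step sizes.*

## 6 Performance

The table gives the worst-case time to reduce the error by a fixed large factor, for constant $\mu$ and $\eta$.

| Schedule | Time | Result |
|---|---|---|
| Shotgun | $O(d/P+\rho)$ | [2, 3] |
| Any i.i.d. schedule, including dependency checking | $\Omega(\rho)$ | Theorem 3 |
| Fresh uniform batches of varying size | $\Omega(\rho)$ | Theorem 4 |
| Ladder | $O(d/P+\rho^{0.614})$ | Theorem 1 |
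| Ladder with stale reads | $O(d/P+\rho^{1/2+\epsilon})$ | Theorem 2 |
| Any schedule | $\Omega(\sqrt\rho)$ | Theorem 5 |

**Scope.** With scheduled staleness the optimal exponent is $1/2$. Without it, we only locate the exponent in $[\frac12,\log_63]$. The global guarantees are for least squares, and the Lasso guarantee is local. The constant-step chains come from an existence theorem, while the random chains are explicit. The constants deteriorate as $\alpha$ approaches its limit, very quickly so in Theorem 2. We report no experiments.

## Appendix A: Proof of Theorem 1

We use two published results.

- **Matrix Bernstein [19].** Let $Z_j$ be independent centered symmetric matrices of order at most $d$, with $\|Z_j\|\le L$ and $\|\sum_j\mathbb EZ_j^2\|\le L$. Then $\Pr(\|\sum_jZ_j\|\ge\epsilon)\le2d\,e^{-\epsilon^2/(3L)}$ for $0<\epsilon\le1$.
- **Marcus–Spielman–Srivastava [20, Corollary 1.5].** Suppose $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le L$. For each integer $r\ge1$, the vectors can be split into $r$ parts, in each of which $\|\sum u_iu_i^\top\|\le(r^{-1/2}+L^{1/2})^2$.

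Write $C_k=C_{S_k}$, and set $C_k=0$ for $k<0$. Call a chain *$(b,\Lambda)$-balanced* if
$$C_{k+1}\preceq b\,C_k+\Lambda I\qquad\text{for all integers }k<K.\tag{6}$$
In particular, this requires $C_0\preceq\Lambda I$.

**Lemma 2.** *Fix $2\le b_0<b$, and put $K=\lceil\log_{b_0}\rho\rceil$ and $p_k=b_0^{k-K}$. With constants depending only on $b_0$ and $b$:*

*(a) With probability at least $1-1/d$, the random chain of §3.2 is $(b,O(\log d))$-balanced and has $|S_k|\le2p_kd+O(\log d)$.*

*(b) Some chain is $(b,O(1))$-balanced and has $|S_k|\le p_kd$.*

**Proof:** We work in the column span of $X$.

(a) Choose $\epsilon\in(0,1)$ with $b_0(1+\epsilon)/(1-\epsilon)=b$, and put $\ell=3\epsilon^{-2}\ln(4d^3)$. Fix $k$ and let $B=p_kC+\ell I$. The matrices
$$Z_j=(\mathbf 1\{j\in S_k\}-p_k)\,B^{-1/2}x_jx_j^\top B^{-1/2}$$
satisfy the Bernstein hypotheses with $L=1/\ell$. There are $K+1\le d$ levels. So with probability at least $1-1/(2d)$, for all $k$,
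$$(1-\epsilon)p_kC-\ell I\preceq C_k\preceq(1+\epsilon)p_kC+\ell I.$$
Since $p_0\rho\le1$, this gives (6) with $\Lambda=2+(b+1)\ell$. Also $\mathbb Ee^{|S_k|}\le e^{2p_kd}$. Hence $|S_k|\le2p_kd+\ln(2d^2)$ for all $k$, except with probability $1/(2d)$.

(b) Choose positive integers $s<r$ and $\epsilon>0$ with $1/b\le s/r-\epsilon$ and $s/r+\epsilon\le1/b_0$. Choose an integer $\ell$ with $(r^{-1/2}+\ell^{-1/2})^2\le(1+\epsilon)/r$.

Given $S_{k+1}$, let $B=C_{k+1}+\ell I$. Take the vectors $B^{-1/2}x_j$ for $j\in S_{k+1}$, together with $\ell$ copies of $B^{-1/2}e_i$ for each vector $e_i$ of an orthonormal basis. Their outer products sum to $I$, and their squared norms are at most $1/\ell$.

Split them into $r$ parts by [20]. Keep the $s$ parts that contain the fewest features, and let $S_k$ be the set of those features. Then $|S_k|\le|S_{k+1}|/b_0$. Applying the norm bound to the kept parts and to the discarded parts gives
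$$B/b\preceq C_k+D\preceq B/b_0,$$
where $0\preceq D\preceq\ell I$ comes from the kept basis vectors.

The left inequality gives (6) for $k\ge0$, with $\Lambda=b\ell$. The right one gives $\|C_k\|\le(\|C_{k+1}\|+\ell)/b_0$, so $\|C_0\|\le1+\ell\le\Lambda$. $\square$

**Proof of Theorem 1.** Put $b_0=3^{1/\alpha}\in(3,6)$, fix $b\in(b_0,6)$, and take a $(b,\Lambda)$-balanced chain from Lemma 2. As $m\to\infty$,
$$c_m:=\frac1b\Big(4+2\sum_{i=1}^m(3/b)^i\Big)\longrightarrow\frac{4b-6}{b(b-3)}.$$
The limit exceeds $1$ because $(b-1)(b-6)<0$. Fix $m$ with $c_m>1$ and put $\delta=1-1/c_m$. Take $\eta$ so that $\xi:=\eta\Lambda\le3^{-m-1}\delta$. This allows $\eta=c$ for the chain of Lemma 2(b), and $\eta=c/\log d$ for the random chain.

We check the hypotheses of Lemma 1 for $A_k=\eta C_k$. First, $A_0\preceq\xi I\preceq I$. Iterating (6) gives, for $i\ge0$,
$$A_{k-i}\succeq b^{-i-1}A_{k+1}-\tfrac\xi2I.$$
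By (4), $3T_k=2\sum_{i\ge1}3^iA_{k-i}$. Therefore
$$
\begin{aligned}
A_k+3(1-\delta)(T_k+A_k)+\delta I
&\succeq(1-\delta)\Big(4A_k+2\sum_{i=1}^m3^iA_{k-i}\Big)+\delta I\\
&\succeq(1-\delta)c_mA_{k+1}+(\delta-3^{m+1}\xi)I\ \succeq\ A_{k+1}.
\end{aligned}
$$
This is (5). Since $T_{K+1}\succeq2A_K=2\eta C$, Lemma 1 shows that the cycle is an $\eta$-sweep.

The cycle has fewer than $3^{K+1}\le9\rho^\alpha$ rounds, and it uses $S_k$ exactly $2\cdot3^{K-k}$ times. The number of updates is at most
$$\sum_{k=0}^K2\cdot3^{K-k}\big(2b_0^{k-K}d+O(\log d)\big)=O(d+\rho^\alpha\log d)=O(d),$$
because $b_0>3$ and $\rho\le d$. The time bounds follow from (3). $\square$

## Appendix B: Proof of Theorem 2

The lower levels supply a contraction that need not commute with the current level. We first show that momentum tolerates this. For $A\succeq0$ write $\|v\|_A^2=v^\top Av$.

**Lemma 3.** *Let $A\succeq0$ and $0\preceq Y\preceq(I+A)^{-1}$. For an integer $\tau\ge2$, put $\beta=1-1/\tau$ and $n=1+\lceil(3\tau+1)\ln(2\tau^2)\rceil$. Define*
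$$z_i=Y\Big(z_{i-1}-\sum_{l=1}^{i-1}\beta^{i-l}Az_l\Big),\qquad i\ge1.\tag{7}$$
*Then $z_n=Vz_0$ for a symmetric matrix $V$ with $V^2\preceq(I+\tau^2A)^{-1}$.*

**Proof:** By continuity we may assume $Y\succ0$. Write $Y^{-1}=I+A+N$, with $N\succeq0$. As formal power series,
$$\sum_{i\ge1}z_i\zeta^i=\zeta\Big[Y^{-1}-\zeta I+\frac{\beta\zeta}{1-\beta\zeta}A\Big]^{-1}z_0.$$
The bracket is symmetric, so $V$ is symmetric.

With $v_0=0$, the recursion (7) reads
$$v_i=\beta v_{i-1}+z_i,\qquad z_i-z_{i-1}=-Nz_i-Av_i.\tag{8}$$
Write $z_i'=z_i-z_{i-1}$ and $v_i'=v_i-v_{i-1}$. We use three energies.

*First energy.* Let $E_i=\|z_i\|^2+\beta^2\|v_i\|_A^2$. Pair the second equation of (8) with $2z_i$, and expand $\beta^2\|v_{i-1}\|_A^2=\|v_i-z_i\|_A^2$. This gives
$$D_i:=E_{i-1}-E_i=\|z_i'\|^2+2\|z_i\|_N^2+\|z_i\|_A^2+(1-\beta^2)\|v_i\|_A^2.\tag{9}$$
Note that $1-\beta^2\ge1/\tau$.

*Second energy.* The differences also satisfy (8) for $i\ge2$. So $F_i=\|z_i'\|^2+\beta^2\|v_i'\|_A^2$ obeys $F_{i-1}-F_i\ge\|v_i'\|_A^2/\tau$.

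*Third energy.* Let $B=A+N/\tau$. For $i\ge2$, (8) gives
$$z_i'-\beta z_{i-1}'=-\beta Nz_i'-Bz_i.$$
Pairing with $2z_i'$ yields $\|z_i'\|^2+\|z_i\|_B^2\le\beta^2\|z_{i-1}'\|^2+\|z_{i-1}\|_B^2$. So $Q_i=\beta^2\|z_i'\|^2+\|z_i\|_B^2$ obeys $Q_{i-1}-Q_i\ge\|z_i'\|^2/\tau$.

Now let $L_i=F_i+Q_i$. Since $z_i=\beta v_i'+v_i/\tau$, we have $\|z_i\|_A^2\le2\|v_i'\|_A^2+2\|v_i\|_A^2/\tau^2$. Together with (9), this gives for $i\ge2$
$$L_i\le3\big(\|z_i'\|^2+\|v_i'\|_A^2\big)+\frac{2D_i}\tau\le3\tau(L_{i-1}-L_i)+\frac{2D_i}\tau.$$
Hence
$$L_i\le\Big(1-\frac1{3\tau+1}\Big)L_{i-1}+\frac{D_i}{\tau^2}.$$
Also $L_1\le2D_1$, because $v_1'=z_1$. By the choice of $n$,
$$\tau^2\|z_n\|_A^2\le\tau^2L_n\le\sum_{i=1}^nD_i\le\|z_0\|^2-\|z_n\|^2.$$
Thus $V(I+\tau^2A)V\preceq I$, which is equivalent to the claim. $\square$

**Proof of Theorem 2.** Put $b_0=\tau^2/4$ and $b=\tau^2/2$. Since $n=O(\tau\log\tau)$ and $\alpha>\frac12$, we can fix $\tau\ge3$ with $6n\le b_0^\alpha$. Let $M=\tau^n$. Take a $(b,\Lambda)$-balanced chain from Lemma 2 and a step $\eta\le1/(2M\Lambda)$. In this proof, set $A_k=M\eta C_k$. By (6),
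$$A_k\preceq\tfrac12(I+\tau^2A_{k-1}),\qquad0\le k\le K.\tag{10}$$

For $0\le j\le n$, the number $M\beta^j$ is an integer. So if $\tilde z$ is the current state or an earlier one, we can subtract $\beta^jA_k\tilde z$ using $M\beta^j$ rounds of the form (1), all of which update $S_k$ and read that state.

We construct schedules with matrices $Y_k$ satisfying
$$0\preceq Y_k\preceq(I+\tau^2A_{k-1})^{-1}.\tag{11}$$
Start from the empty schedule, for which $Y_0=I$. Given $Y_k$, let
$$\hat Y=Y_k(I-A_k)Y_k(I-A_k)Y_k.$$
Put $R=Y_k^{1/2}$ and $W=R(I-A_k)R$, so that $\hat Y=(RW)(RW)^\top$. By (10) and (11), $RA_kR\preceq\frac12I$, and so $W\succeq-\frac12I$. Therefore
$$(RW)^\top(I+2A_k)(RW)=W(3Y_k-2W)W\preceq3W^2-2W^3\preceq I.$$
It follows that $0\preceq\hat Y\preceq(I+A_k)^{-1}$.

Now run $n$ steps of (7) with $Y=\hat Y$ and $A=A_k$, and then do so a second time from the resulting state. This defines $Y_{k+1}=V^2$, and Lemma 3 gives (11) for $k+1$. The final schedule, with matrix $Y_{K+1}$, is an $\eta$-sweep.

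The schedule for $Y_{k+1}$ contains $6n$ copies of the schedule for $Y_k$, and $O(1)$ further rounds on $S_k$. The total number of rounds is $O((6n)^K)=O(\rho^\alpha)$. Since $6n<b_0$, the total number of updates is
$$O\Big(\sum_k(6n)^{K-k}|S_k|\Big)=O(d+\rho^\alpha\log d)=O(d).\qquad\square$$

## Appendix C: Proof of Theorem 3

By independence, $\mathbb Ez^{(t)}=(I-H)^tz^{(0)}$. Also $\mathbb E\|z^{(t)}\|^2\ge\|\mathbb Ez^{(t)}\|^2$. Convergence from every start therefore forces $0\prec H\prec2I$ on the column span of $X$. Starting from an eigenvector for $\gamma$ gives (a).

For (b), put $q_j=\eta p_j/4$. One Shotgun round gives
$$\mathbb E\|z^+\|^2=\|(I-H/4)z\|^2+\sum_jq_j(1-q_j)(x_j^\top z)^2\le\|z\|^2-\tfrac14z^\top Hz+\tfrac1{16}z^\top H^2z.$$
Since $H^2\preceq2H$, this is at most $(1-\gamma/8)\|z\|^2$.

For (c), let $D=\eta\,\mathrm{diag}(p_j)$. On the span of $X$, the matrix $H$ has the eigenvalues of $\frac12D^{1/2}(I+\mathbf 1\mathbf 1^\top)D^{1/2}$. The largest is at least $\frac12\mathrm{tr}\,D$, so $\mathrm{tr}\,D<4$. The least is at most $\mathrm{tr}\,D/d<4/\rho$. $\square$

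## Appendix D: Proof of Theorem 4

Let $e=w-w^\star$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1$. Define
$$u=\rho\,\mathbb E\|\Pi e\|^2,\qquad v=\tfrac12\mathbb E\|(I-\Pi)e\|^2.$$
Then $2\,\mathbb E\,\mathcal E=u+v$, and $\Gamma:=\mathbb E\|\nabla f\|^2=\rho u+v/2$.

Consider a round with probability $p$, and put $h=\eta p$ and $\sigma=\eta^2p(1-p)$. The round is a gradient step of size $h$, plus noise whose coordinates are conditionally independent and centered, with variances $\sigma(\nabla_jf)^2$. So
$$u^+=(1-h\rho)^2u+\frac{d+1}{2d}\sigma\Gamma,\qquad v^+=(1-h/2)^2v+\frac{d-1}{2d}\sigma\Gamma.$$
If $h\rho\le4$, then $p\le\frac12$, and so $\sigma\ge\eta h/2$.

Start with $u=v>0$, and let $r=\eta/(32\rho)$. We claim that $u\ge rv$ persists. Indeed, if $u\ge rv$ then
$$u^+-rv^+\ge v\big[r\big((1-h\rho)^2-1\big)+\sigma/8\big].$$
The bracket is nonnegative if $h\rho\ge2$. Otherwise it is at least $-2rh\rho+\eta h/16=0$.

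Now let $\kappa=\eta/16$ and $\Phi=v+\kappa u$. Then
$$\Phi^+-\Phi\ge-hv+\big[\sigma\rho/4+\kappa(h^2\rho^2-2h\rho)\big]u.$$
The bracket is at least $\kappa h^2\rho^2/2$. For $h\rho\le4$ this follows from $\sigma\rho/4\ge2\kappa h\rho$, and for $h\rho>4$ it follows from $2h\rho\le h^2\rho^2/2$. Hence
$$\Phi^+-\Phi\ge v\Big(\frac{\kappa r\rho^2h^2}2-h\Big)\ge-\frac v{2\kappa r\rho^2}\ge-\frac{256}{\eta^2\rho}\Phi.$$
Finally, $u+v\ge\Phi$ at all times, and $\Phi\ge(u+v)/2$ at the start. $\square$

## Appendix E: Proof of Theorem 5

We adapt the classical chain argument for first-order lower bounds. Let $n=\lfloor\sqrt{m/2}\rfloor$, so that $n^2\ge m/8$. Take layers $i=-(n-1),\dots,n-1$, each with $m$ coordinates. Let $L$ be the tridiagonal matrix on the layers with diagonal entries $2$ and off-diagonal entries $-1$, and put
$$G=\tfrac12I+\tfrac14L\otimes\mathbf 1_m\mathbf 1_m^\top.$$
This matrix has unit diagonal and spectrum in $[\frac12,m+\frac12]$.

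Define $\theta>0$ by $\cosh\theta=1+1/m$. Then $\theta\le\sqrt{2/m}$, so $n\theta\le1$. Let $w^\star$ equal $\sinh((n-|i|)\theta)$ on layer $i$, and set $X=G^{1/2}$ and $y=Xw^\star$. To reach dimension $d$, add orthogonal unit features whose optimal coefficients are zero.

By the choice of $\theta$, the vector $Gw^\star$ vanishes outside layer $0$. On that layer it equals $\frac m2\cosh(n\theta)\sinh\theta$. On $[0,1]$ we have $\sinh x\le1.2x$ and $\cosh x\le1.6$. Thus
$$\mathcal E(0)=\tfrac14m^2\sinh(n\theta)\cosh(n\theta)\sinh\theta\le0.6\,m^2n\theta^2.$$

The gradient is $Gw-Gw^\star$, and $G$ links only equal or adjacent layers. By induction, after $t$ rounds $w$ vanishes on all layers with $|i|\ge t$, whichever earlier models were read. If $t\le\sqrt m/6$, then $t\le n/2$, and
$$\mathcal E(w)\ge\tfrac14\|w-w^\star\|^2\ge\frac m2\sum_{l=1}^{\lceil n/2\rceil}(l\theta)^2\ge\frac{mn^3\theta^2}{48}$$
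for $t\ge1$. The case $t=0$ is trivial. The ratio to $\mathcal E(0)$ is at least $n^2/(28.8m)>1/250$. $\square$

## Appendix F: Proofs of the Corollaries

**Proof of Corollary 1.** Apply the proof of Lemma 2(a) to the columns in $J$, with the same $K$ and $p_k$. With probability at least $1-1/d$, the chain $(S_k\cap J)$ is balanced. By the proof of Theorem 1, its cycle is then an $\eta$-sweep for $X_J$.

The optimality conditions, with the strict inequality off $J$, give a neighborhood $\mathcal U$ of $w^\star$ in which the updates take a simple form. An update of $j\notin J$ returns $0$. An update of $j\in J$ returns $w_j-\eta x_j^\top X(w-w^\star)$.

Each round is continuous and fixes $w^\star$. So for small $r>0$, every cycle started in
$$\Omega=\{w:\ \mathrm{supp}\,w\subseteq J,\ \|X(w-w^\star)\|\le r\}$$
stays in $\mathcal U$. On $\Omega$ the cycle is therefore the least-squares sweep for $X_J$. It divides $\|X(w-w^\star)\|$ by at least $1+\eta\mu_J$, and maps $\Omega$ into itself. A cycle updates every coordinate, so the first cycle ends in $\Omega$ if it starts close enough to $w^\star$. $\square$

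**Proof of Corollary 2.** Take the constant-step chain of Theorem 1. Extend it by the levels
$$A_{K+i+1}=A_{K+i}+3\cdot6^i\eta C,\qquad i\ge0.$$
Each new level updates all coordinates with one scalar step size. By (4),
$$T_{k+1}+A_{k+1}=3(T_k+A_k)+(A_{k+1}-A_k).$$
Induction gives $T_{K+i}+A_{K+i}\succeq6^i\eta C$, so (5) holds at the new levels with $\delta=0$. Lemma 1 then gives
$$0\preceq Y_{K+i+1}\preceq(I+2\cdot6^i\eta C)^{-1}.$$
For $i=\lceil\log_6(1/(\eta\mu))\rceil$, this cycle divides $\mathcal E$ by at least $9$. It uses $O(3^id)$ updates and $O(3^i\rho^\alpha)$ rounds, and $3^i=O(\mu^{-\alpha})$. $\square$
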